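\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\st}{\mathsf{start}}
\newcommand{\en}{\mathsf{end}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Meet}{\mathsf{Meet}}
\newcommand{\Goal}{\mathsf{Goal}}
\newcommand{\on}{\mathsf{on}}
\newcommand{\done}{\mathsf{done}}
\newcommand{\EXP}{\textsf{EXPTIME}}
\newcommand{\EEXP}{\textsf{2EXPTIME}}
\newcommand{\EXPSP}{\textsf{EXPSPACE}}

\title{A Dichotomy for Timeline-based Games\\ over Finite Sets of Rule Templates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solving timeline-based games takes doubly exponential time. Acampora et al.\ asked which fragments are easier, and suggested that games whose rules only look at the past might be \EXP-complete. We show that, with time bounds in binary, these games are \EEXP-complete even without disjunctions, and that their controllers may need doubly exponentially many states. This is one case of a dichotomy. A \emph{template} is an existential statement whose labels and time bounds are left free. Fix any finite set of templates that contains two basic ones, and a bound $k\ge2$ on the number of disjuncts in a rule. The resulting games are either \EXP-complete, with singly exponential synthesis, or \EEXP-complete, and a decidable graph criterion tells which. For pure-past templates, the dichotomy holds for any number of disjuncts. In general, the case $k=1$ behaves differently: we give a set of templates whose disjunction-free games are \EXPSP-complete.
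\end{abstract}

\section{Introduction}

Timeline-based planning describes a system by the values that its components take over time, and by \emph{synchronization rules} that relate the intervals on which those values are held~\cite{Mus94,COU16}. \emph{Timeline-based games} add an adversarial environment. Deciding whether the controller wins such a game is \EEXP-complete~\cite{GMOCR20}, and Acampora, Geatti, Gigante, Montanari and Picotti~\cite{AGGMP24} gave a synthesis procedure based on a deterministic automaton of doubly exponential size.

Their article closes by asking for simpler fragments that are still expressive. It proposes one candidate: rules that only refer to the past of their trigger. By analogy with pure-past temporal logic, this restriction might lower the complexity to \EXP.

In this paper, we show that it does not. Pure-past games remain \EEXP-complete, and hence lie outside \EXP. Their smallest controllers can have doubly exponentially many states, so no other choice of arena can avoid the blow-up.

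We then determine what causes the second exponential. We consider fragments obtained by fixing a finite set $\Gamma$ of \emph{templates}, that is, of shapes that the disjuncts of a rule may take. Labels and time bounds are chosen freely, and bounds are written in binary. We assume that $\Gamma$ can state a goal and can say that one token meets another. The deciding feature is a pattern that we call a \emph{line}, short for delay line. It is a path of constraints that enters an isolated group of tokens through an upper bound and leaves it through a lower bound. A line can also be assembled from two halves that occur in different disjuncts.

Suppose that rules have at most $k$ disjuncts, for a fixed $k\ge2$. If $\Gamma$ provides a line or both halves, its games are \EEXP-complete. Otherwise, they are \EXP-complete, and controllers can be synthesized in time $2^{O(|G|)}$ for a game $G$. For pure-past templates, the same holds for disjunction-free rules and for unboundedly many disjuncts. The criterion cuts across the usual syntactic restrictions: some templates with exact distances are easy, and some pure-past templates without any two-sided atom are hard. Finally, we exhibit a set of templates, not pure-past, whose disjunction-free games are \EXPSP-complete.

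Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the framework. Section~\ref{sec:templates} introduces the criterion and states the dichotomy, whose two sides are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Section~\ref{sec:one} presents the intermediate example, and Section~\ref{sec:concl} lists open questions. The lemmas are proved in the appendix.

\section{Related work}\label{sec:related}

Over discrete time, plan existence is \EXPSP-complete~\cite{GMCO17}. It is \textsf{PSPACE}-complete for \emph{qualitative} problems, which have no numerical bounds~\cite{DGLM20}. Over dense time, Bozzelli et al.~\cite{BMMP18} obtained decidable fragments of planning by restricting, among other things, the intervals allowed in rules.

The work on easier games that we know of concerns qualitative rules. An extended abstract~\cite{AGGM23} proposes qualitative past games and expects them to be in \EXP. Our theorem confirms this for every fixed finite set of qualitative templates that are pure-past in the sense of Definition~\ref{def:past}. The \emph{eager} fragment~\cite{ADGGMS24,DMS25}, which is qualitative and disjunction-free, has deterministic automata of singly exponential size. That result allows statements of any size, whereas ours fixes the templates and allows binary bounds and disjunctions. Della Monica, Montanari and Sala~\cite{DMS25} also show that a family of growing disjunctive qualitative rules has no deterministic automata of exponential size. We are not aware of an earlier classification of quantitative fragments of these games.

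Several ingredients of our proofs are known. Using an exact distance, written in binary, to compare consecutive configurations of a machine goes back to Alur and Henzinger~\cite{AH93}. Letting the opponent challenge a single cell is a standard use of alternation~\cite{CKS81}. Maler, Nickovic and Pnueli~\cite{MNP05} related the determinizability of real-time formulas to the number of events that a monitor must remember. Difference constraints are max-closed in the sense of Jeavons and Cooper~\cite{JC95}, and our shifting argument rests on the same monotonicity. Classifying problems by a fixed constraint language, with the help of Ramsey's theorem, is familiar from temporal constraint satisfaction~\cite{BK10}. We treat domain rules as the premise of an implication, following Aminof et al.~\cite{ADMR19}. What is new here is the criterion, together with the proof that it is exact.

\section{Preliminaries}\label{sec:prelim}

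In this section, we recall plans and games from~\cite{GMOCR20,AGGMP24}, and we introduce a view of plans that is centered on a single rule.

\subsection{Timeline-based planning}

Time ranges over $\mathbb N$. A \emph{state variable} has a finite set of values and a transition function saying which values may follow each value. Each value has a minimum and a maximum duration, the latter possibly infinite, and is either controllable or uncontrollable. A \emph{token} is an interval of positive length on which a variable holds a value. A \emph{partial plan} at time $t$ gives each variable a gapless sequence of tokens from time $0$. The last one either ends at $t$ or is still \emph{open}. Tokens that have ended are \emph{closed}.

\begin{defi}[Synchronization rule]
A \emph{term} is $\st(a)$ or $\en(a)$, for a token \emph{name} $a$. An \emph{atom} $T\le_{l,u}T'$ requires $l\le T'-T\le u$, where $l\in\mathbb N$ and $u\in\mathbb N\cup\{\infty\}$. A \emph{statement} has the form $\exists a_1[x_1=v_1]\dots a_r[x_r=v_r].\,\mathcal C$, with $\mathcal C$ a conjunction of atoms. A \emph{rule} has one of the forms
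\[
a_0[x_0=v_0]\to\E_1\vee\dots\vee\E_k,\qquad \top\to\E_1\vee\dots\vee\E_k,
\]
where the $\E_i$ are statements. We call $a_0$ the \emph{trigger}, the other names \emph{witnesses}, and $[x_i=v_i]$ the \emph{label} of $a_i$.
\end{defi}

We write $\le$ and $<$ for $\le_{0,\infty}$ and $\le_{1,\infty}$. We assume that different statements of a rule share no name except the trigger.

A \emph{match} of a statement assigns closed tokens with the right labels to its names, including the trigger, so that all atoms hold. A triggered rule is satisfied if every token with the label of $a_0$ is closed and is the trigger of a match of some $\E_i$. A triggerless rule is satisfied if some $\E_i$ has a match. A partial plan \emph{satisfies} a set of rules if it satisfies each of them and respects transitions and durations. An open token respects its duration if it has lasted less than the maximum. As in the automaton of~\cite{AGGMP24}, both endpoints of a token must thus be seen before it can be used. All numbers are written in binary.

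\subsection{Timeline-based games}

A \emph{game} $G$ consists of variables owned by Charlie (the controller), variables owned by Eve (the environment), a set of \emph{system} rules and a set of \emph{domain} rules. A play builds a partial plan from the empty one by alternating two kinds of rounds. In a \emph{starting} round, Charlie and then Eve start a token on each of their variables that has no open one. In an \emph{ending} round, time advances, Charlie may end controllable tokens, and Eve may end uncontrollable ones. More precisely, Charlie either ends some tokens after one time unit, or offers to wait for at most the largest constant of the rules plus one. Eve replies, and she may cut a wait short.

A partial plan is \emph{successful} if it satisfies the system rules, and \emph{admissible} if it satisfies the domain rules.

\begin{defi}[Winning strategy]
A strategy of Eve is \emph{admissible} if it reaches an admissible partial plan against every strategy of Charlie. A strategy of Charlie is \emph{winning} if it reaches a successful partial plan against every admissible strategy of Eve. A \emph{controller} is a Moore machine that reads Eve's moves and outputs the moves of a winning strategy.
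\end{defi}

Without domain rules, every strategy of Eve is admissible. The complexity of a class of games is that of deciding whether Charlie has a winning strategy. We use the following known results.
\begin{itemize}
\item The class of all timeline-based games is in \EEXP~\cite{GMOCR20}.
\item Alternating polynomial space, exponential time and exponential space equal \EXP, \EXPSP\ and \EEXP, respectively~\cite{CKS81}.
\item B\"uchi games on finite graphs are determined, and positional winning strategies can be computed in polynomial time~\cite{Tho95}.
\end{itemize}

\subsection{Scenes}

\begin{defi}[Scene]
A \emph{scene} for a rule gives each of its names a finite set of intervals $[p,q]$, with integers $0\le p<q$, any two of which share at most an endpoint.
\end{defi}

The intervals of a name are linearly ordered, and both endpoints increase strictly along this order. We regard intervals of different names as different objects. A partial plan induces a scene, in which each name receives the closed tokens with its label. Matches and satisfaction carry over to scenes in the obvious way.

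\section{Templates and delay lines}\label{sec:templates}

We now define the fragments to be classified and the pattern that separates them.

\begin{defi}[Template]
A \emph{template} consists of finitely many names, at most one of which is the trigger $a_0$, and finitely many atoms of three kinds:
\[
\text{\emph{order} atoms } T\le T',\ T<T';\qquad
\text{\emph{delay} atoms } T\le_{\square,\infty}T';\qquad
\text{\emph{deadline} atoms } T\le_{0,\square}T'.
\]
An \emph{instance} is obtained by labeling the names and filling each box with a natural number. For a set $\Gamma$ of templates and $k\in\{1,2,\dots,\infty\}$, a \emph{$(\Gamma,k)$-rule} is a rule with at most $k$ statements, each an instance of a template in $\Gamma$. Triggered rules use templates with a trigger, and triggerless rules use templates without one. We write $\G(\Gamma,k)$ for the class of games all of whose rules are $(\Gamma,k)$-rules.
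\end{defi}

State variables are not restricted. An equality is a pair of order atoms, and a two-sided atom $T\le_{\square,\square}T'$ is a delay atom together with a deadline atom. The two \emph{basic} templates are $\Meet$, which is $\exists b.\,\en(b)=\st(a_0)$, and the triggerless template $\Goal$, which has one name and no atoms.

\begin{defi}[Arcs]
An \emph{arc} $a\to b$ is an inequality $T+\kappa\le T'$, where $T$ is a term of $a$ and $T'$ is a term of $b$. An order atom gives an \emph{order arc}, with $\kappa\in\{0,1\}$. A delay atom with bound $l$ gives a \emph{delay arc}, with $\kappa=l$. A deadline atom $T\le_{0,u}T'$ gives the order arc $T\le T'$ and the \emph{deadline arc} $T'-u\le T$.
\end{defi}

A statement is the conjunction of its arcs. An arc $a\to b$ says that postponing $a$ may force one to postpone $b$. Note that deadline arcs point backward in time.

\begin{defi}[Layout and slot]
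A \emph{layout} of a template gives each name an interval of positive length, so that the order atoms hold and $T\le T'$ for each delay or deadline atom from $T$ to $T'$. A \emph{slot} of a layout is a closed interval that contains, for each name, both of its endpoints or neither. The name is \emph{inner} in the first case and \emph{outer} in the second. An \emph{inner walk} is a possibly empty directed walk of arcs that visits only inner names.
\end{defi}

Every match is a layout. An outer interval may lie before the slot, lie after it, or contain it.

\begin{defi}[Line, exit, entry]\label{def:line}
A template has one of the following patterns if the pattern occurs for some layout and slot.
\begin{itemize}
\item A \emph{line} is a deadline arc $e\to c$, an inner walk from $c$ to $c'$, and a delay arc $c'\to d$, where $e$, $d$ and the trigger (if any) are outer.
\item An \emph{exit} is an inner walk from $a_0$ to $c'$ and a delay arc $c'\to d$, where $d$ is outer.
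\item An \emph{entry} is a deadline arc $e\to c$, where $e$ is outer, and an inner walk from $c$ to $a_0$.
\end{itemize}
A set $\Gamma$ is \emph{delaying} if some template in it has a line, or if some template in it has an exit and some, possibly the same, has an entry.
\end{defi}

Only the order type of a layout matters, so it is decidable whether a finite set is delaying. In all three patterns, the terms of $e$ and $d$ that occur in the displayed arcs lie after the slot.

\begin{defi}[Pure-past template]\label{def:past}
A template is \emph{pure-past} if it is triggerless, or if in all its layouts every witness $b$ satisfies $\st(b)\le\st(a_0)$ and $\en(b)\le\en(a_0)$.
\end{defi}

Triggerless rules state goals, which are checked by looking back from the end of the plan. Without them, the empty plan would be successful.

\begin{obs}\label{obs:past}
A pure-past template has no exit and no entry, since none of its terms can follow $\en(a_0)$. In any of its lines, the trigger (if any) lies after the slot, since it is outer and $\st(c)\le\st(a_0)$.
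\end{obs}

Consider the following templates, of which the first four are pure-past:
\begin{align}
&\en(b)\le_{\square,\square}\st(a_0)\label{ex:1}\\
&\st(b)\le_{\square,\square}\st(a_0)\ \wedge\ \st(a_0)\le_{\square,\square}\en(b)\ \wedge\ \en(b)\le_{\square,\square}\en(a_0)\label{ex:2}\\
&\en(b)\le_{0,\square}\st(c)\ \wedge\ \en(c)\le_{\square,\infty}\st(a_0)\label{ex:3}\\
&\en(b)\le_{0,\square}\st(c)\ \wedge\ \en(b)\le_{\square,\infty}\st(a_0)\ \wedge\ \en(c)\le\st(a_0)\label{ex:4}\\
&\en(a_0)\le_{\square,\infty}\st(b)\label{ex:5}\\
&\en(a_0)\le_{0,\square}\st(b)\label{ex:6}
\end{align}
Templates \eqref{ex:1} and \eqref{ex:4} have a line whose only inner name is $b$. Template \eqref{ex:2} has none, although it can prescribe exact distances: a slot that contains one of its intervals contains both. Template \eqref{ex:3} has none either, since $c$ would have to be both outer and inner. Template \eqref{ex:5} has an exit and \eqref{ex:6} has an entry. Neither is delaying alone, but together they are.

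We can now state the main result.

\begin{thm}[Dichotomy]\label{thm:main}
Fix a finite set $\Gamma$ of templates containing $\Meet$ and $\Goal$, and fix $k\in\{1,2,\dots,\infty\}$. Assume that $2\le k<\infty$, or that all templates of $\Gamma$ are pure-past.
\begin{enumerate}
\item If $\Gamma$ is delaying, then $\G(\Gamma,k)$ is \EEXP-complete, even without domain rules. Moreover, for every $m\ge2$ it contains a game of size $(\log m)^{O(1)}$, with constants $O(m)$, that Charlie wins and whose controllers all have at least $2^m$ states.
\item If $\Gamma$ is not delaying, then $\G(\Gamma,k)$ is \EXP-complete. A controller for a game $G$ in the class, if one exists, can be synthesized in time $2^{O(|G|)}$.
\end{enumerate}
\end{thm}

Applying the first item to $\Meet$, $\Goal$ and \eqref{ex:1} answers the question of~\cite{AGGMP24}.

\begin{cor}[Pure-past games]
Pure-past games are \EEXP-complete and may require doubly exponential controllers. This holds even if there are no disjunctions and no domain rules, and all witnesses of triggered rules must end by the time the trigger starts.
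\end{cor}

\section{The lower bound for delaying templates}\label{sec:lower}

In this section, we turn a delaying set into a rule that stores exponentially many bits, one of which can be tested later. We then use the basic templates to drive this rule by a circuit.

\subsection{Storing bits in a rule}

A \emph{device} consists of one or two templates that share only the trigger, each with a layout and a slot. The layouts give the trigger the same interval, and they agree on whether each of its endpoints is before, in, or after the slot. We write $\lambda$ for their union, and we assume that its values lie in $\{1,\dots,h\}$. Each inner name is declared \emph{positive}, \emph{negative} or \emph{constant}. For $n\ge1$, put
\[
C=2h,\qquad H=(n+2)C.
\]

\begin{defi}[Frame and history]
The \emph{frame} with \emph{data} $\beta\in\{0,1\}^n$ and \emph{query} $j\in\{1,\dots,n+1\}$ is the following scene.
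\begin{itemize}
\item For $1\le i\le n$, an inner name $a$ has the interval $\lambda(a)+iC$ if it is constant, or positive with $\beta_i=1$, or negative with $\beta_i=0$. This interval is said to be in \emph{cell} $i$.
\item An outer name $a$ has one interval, obtained from $\lambda(a)$ by adding $3H+jC$ to the endpoints that lie after the slot. As an exception, a trigger that lies wholly after the slot is omitted when $j=n+1$.
\end{itemize}
A \emph{history} is a nonempty sequence of frames, translated so that they begin $4H$ time units apart, in which the last frame has a query $j\le n$ and all others have query $n+1$.
\end{defi}

All endpoints of a frame lie in $(0,H)$ or in $(3H,4H)$. Those in the first range depend only on the data, and $\beta_i$ is not needed before time $iC$. Those in the second range depend only on the query. The query $n+1$ serves to discard a frame.

\begin{lem}[Storage]\label{lem:store}
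Let $\Gamma$ be delaying. There are a device and, for each $n$, a $(\Gamma,2)$-rule $R_n$ such that a history whose last frame has data $\beta$ and query $j$ satisfies $R_n$ if and only if $\beta_j=1$. The constants of $R_n$ are at most $4H$ and are computable in time polynomial in $\log n$.

One statement suffices if $\Gamma$ is pure-past. It also suffices if a template of $\Gamma$ has a line and only one-frame histories are considered. In all cases, $h$ may be any sufficiently large constant.
\end{lem}

\subsection{Referees}

\begin{defi}[Referee]
A \emph{referee} for a set $\mathcal R$ of unlabeled rules with disjoint names is a sequential Boolean circuit whose latches are initially $0$. At each step it receives a bit from Charlie and then a bit from Eve, and the latter only feeds a latch. It has a latch $\on_a$ for each name $a$, and a latch $\done$. From the first step at which $\done=1$, this latch stays $1$ and all latches $\on_a$ are $0$.

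A run \emph{draws} the scene in which $a$ has the interval $[p,q]$ for each maximal stretch $p,\dots,q-1$ of steps with $\on_a=1$. The run is \emph{won} if it sets $\done$ and this scene satisfies $\mathcal R$.
\end{defi}

\begin{lem}[Simulation of referees]\label{lem:ref}
From $\mathcal R$ and a referee, one can compute in polynomial time a game without domain rules whose system rules are labeled versions of those in $\mathcal R$, together with $(\{\Meet,\Goal\},1)$-rules. Each player owns a variable that holds that player's bits, and:
\begin{enumerate}
\item every successful partial plan records a won run, at one step per time unit, up to a step with $\done=1$;
\item Charlie can record any run as it is played, and he reaches a successful partial plan if the run is won.
\end{enumerate}
In particular, Charlie wins the game if and only if he can force a won run.
\end{lem}

\subsection{Hardness and size of controllers}

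\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Membership follows from~\cite{GMOCR20}. For hardness, fix an alternating machine that uses space $s=2^{\mathrm{poly}(|z|)}$ on input $z$, has binary branching, and halts on all branches after at least one step. Its configurations are words in $\Delta^s$, for a fixed alphabet $\Delta$. Each symbol of a successor is determined by the chosen branch and by at most three adjacent symbols of the current configuration. We encode a configuration by $n=1+s|\Delta|$ bits. The first bit is always $1$, and each other bit says whether a given position holds a given symbol.

Take two disjoint copies of $R_n$. The referee begins frame $r=0,1,\dots$ at time $2Hr$, on the names of copy $r\bmod2$. Frame $0$ holds the initial configuration. The referee remembers the machine state in the last configuration written, and produces the data of frame $r+1$ as follows.

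First the branch is chosen, by Charlie if the state is existential and by Eve otherwise. Then, for each position from left to right, Charlie announces the relevant symbols of configuration $r$. Eve may challenge one of them, and the referee writes the bits of the symbol computed from the announcement. Each exchange takes a constant number of steps, so it fits into $C$ steps when $h$ is large enough. At the first challenge, the referee stores the index $j$ of the bit of frame $r$ that would confirm the challenged symbol.

All exchanges for frame $r+1$ are over before time $2Hr+3H$, when the query of frame $r$ is needed. The referee then acts as follows.
\begin{itemize}
\item If there was a challenge, it gives frame $r$ the query $j$ and frame $r+1$ the query $1$. It begins no further frame, and sets $\done$ when both are complete.
\item If there was none and the new state is accepting, it does the same with $j=1$.
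\item If there was none and the new state is rejecting, it never sets $\done$.
\item Otherwise, it gives frame $r$ the query $n+1$ and goes on to frame $r+2$.
\end{itemize}
This needs a constant number of $O(\log n)$-bit registers and a table for $z$, so the referee can be built in polynomial time.

When $\done$ is set, each copy has received a history. By Lemma~\ref{lem:store}, a run is therefore won exactly when the first challenge concerns a true announcement, or an accepting state is written without any challenge. If the machine accepts $z$, Charlie wins by telling the truth and choosing accepting branches. Otherwise, Eve chooses rejecting branches and challenges the first false announcement. Lemma~\ref{lem:ref} completes the reduction.

For the size of controllers, take $n=2m$, one copy of $R_n$, and one frame. Eve supplies bits $y_1,\dots,y_m$, and the referee writes $\beta_{2i-1}=y_i$ and $\beta_{2i}=1-y_i$. Between times $H$ and $3H$, Eve spells an index $i\in\{1,\dots,m\}$ in binary, with invalid indices read as $1$, and Charlie then answers with a bit $\alpha$. The referee issues the query $2i-\alpha$ and sets $\done$ after the frame. The run is won if and only if $\alpha=y_i$, so Charlie wins the game.

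By Lemma~\ref{lem:ref}(1), a controller must record the run faithfully until $\done$ is set. Suppose that two words $y\ne y'$ lead it to the same state at time $H$. Let Eve continue identically in both plays, with an index $i$ such that $y_i\ne y'_i$. The controller gives the same answer in both, and so it loses one of them. Hence it has at least $2^m$ states.
\end{proof}

\section{Small automata for the other templates}\label{sec:upper}

We now show that Definition~\ref{def:line} describes the only way in which a rule of bounded shape can store many bits. If $\Gamma$ is not delaying, all but a constant number of past tokens can be forgotten.

\subsection{Scenes as words}

We read a scene as a word whose letter at time $t$ lists the names that start an interval at $t$ and those that end one. A \emph{prefix} is an initial segment $w$ of such a word. The intervals that end in $w$ are \emph{old}. In addition, each name may have one \emph{open} interval. A \emph{continuation} of $w$ is a word $f$ such that $wf$ is a prefix. We identify $wf$ with the scene of the intervals that end in it, and call those that end in $f$ \emph{new}. Two prefixes $w,w'$ are \emph{equivalent} for a rule $R$ if the same names are open in them and, for every continuation $f$, $wf$ satisfies $R$ exactly when $w'f$ does.

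Fix $w$. The \emph{past part} of a match in some $wf$ is its restriction to the terms whose positions lie in $w$.

\begin{defi}[Uniform triple]
Let $\pi_1,\pi_2,\pi_3$ be past parts of matches of the same statement, possibly under different continuations. They are \emph{uniform} if they have the same domain and, for all terms $T,T'$ in it, the comparison ($<$, $=$ or $>$) of $\pi_i(T)$ with $\pi_j(T')$ depends only on the comparison of $i$ with $j$. A name is \emph{rising} if its three intervals are old and strictly increasing.
\end{defi}

Color each pair in a sequence of past parts by its statements, domains and joint order type. By Ramsey's theorem, every sufficiently long sequence has a uniform triple as a subsequence. The length required depends only on the templates of the rule.

\begin{lem}[Blocks]\label{lem:blocks}
The rising names of a uniform triple can be partitioned into linearly ordered \emph{blocks} so that:
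\begin{enumerate}
\item if $T$ belongs to an earlier block than $T'$, then $\pi_i(T)<\pi_j(T')$ for all $i,j$;
\item in any match with past part $\pi_2$, each block is the set of inner names of some slot.
\end{enumerate}
\end{lem}

Call an arc \emph{active} if it joins rising names and is not an order arc between different blocks. An active arc between different blocks is thus a delay arc to a later block or a deadline arc to an earlier one.

\begin{lem}[Shifting]\label{lem:shift}
Let $\pi_1,\pi_2,\pi_3$ be uniform, let $b$ be rising, and let $\gamma$ be a match in $wf$ with past part $\pi_i$.
\begin{enumerate}
\item Let $i\le2$. Either moving some set of rising names that includes $b$ to their intervals in $\pi_{i+1}$ turns $\gamma$ into another match in $wf$, or there is a walk from $b$ that consists of active arcs followed by a delay arc to a non-rising name.
\item Let $i\ge2$. Either moving some set of rising names that includes $b$ to their intervals in $\pi_{i-1}$ turns $\gamma$ into another match in $wf$, or there is a walk to $b$ that consists of a deadline arc from a non-rising name followed by active arcs.
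\end{enumerate}
\end{lem}

If many old intervals are all indispensable, then one of them can be shifted neither forward nor backward. The two walks that prevent this form a line, or an exit and an entry. This is the idea behind the main lemma of this section.

\begin{lem}[Bounded memory]\label{lem:kernel}
Let $\Gamma$ be finite and not delaying, and let $k<\infty$. There is a constant $K$, depending only on $\Gamma$ and $k$, with the following property. For every $(\Gamma,k)$-rule and every prefix $w$, one obtains an equivalent prefix by deleting all but at most $K$ suitably chosen old intervals of $w$.
\end{lem}

\begin{lem}[Automata for rules]\label{lem:dfa}
Under the same assumptions, let $R$ be a $(\Gamma,k)$-rule whose constants are at most $N$, where $N\ge2$. A deterministic automaton for the prefixes that satisfy $R$ can be built in time $N^{O(1)}$.
\end{lem}

By contrast, an automaton for the rule $R_n$ of Lemma~\ref{lem:store} must distinguish all $2^n$ data words, so it has $2^{\Omega(N)}$ states.

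\subsection{From automata to controllers}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
For $k<\infty$, Lemma~\ref{lem:dfa} gives each rule $R$ an automaton of size $2^{O(|R|)}$.

Suppose instead that $k=\infty$ and $\Gamma$ is pure-past. We apply the lemma to each statement separately. For a triggerless rule, we take the union of the automata. For a triggered rule, we run two copies of the automaton of each statement. The first reads the input with all trigger intervals erased. Whenever a trigger starts, the second is reset from the first, and it goes on to read the input with only this trigger retained. Witnesses end no later than their trigger. So, at the moment the trigger ends, the second copy tells whether the statement matches it. We enter a rejecting sink if no statement does. The product again has size $2^{O(|R|)}$.

Feed each name with the starts and ends of the tokens that carry its label. Add checks for transitions, durations and open triggers, and take products. This yields deterministic automata of size $2^{O(|G|)}$ for the successful and for the admissible partial plans.

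A position of the arena records the states of these automata before the current time point, the actions already played at that point, the open tokens, the kind of round, and Charlie's pending move. It also has two flags, $S$ and $D$, which say whether a successful and an admissible partial plan, respectively, have occurred. An advance of $\delta$ time units is simulated by $\delta$ letters. The arena can be built in time $2^{O(|G|)}$.

Consider the objective ``$S$ is eventually set, or $D$ is never set''. Flags are never reset, so this is a B\"uchi condition. A strategy of Charlie that enforces it is winning in $G$. If there is none, then by determinacy Eve can enforce that $D$ is set and $S$ is not. Her strategy is admissible and defeats every strategy of Charlie. Solving the B\"uchi game thus decides $G$, and a positional strategy gives a controller whose states are positions of the arena.

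For hardness, apply Lemma~\ref{lem:ref} with $\mathcal R=\emptyset$. The referee keeps a configuration of an alternating polynomial-space machine in its latches, lets the players choose the branches, and sets $\done$ on acceptance.
\end{proof}

\section{An intermediate disjunction-free fragment}\label{sec:one}

When the trigger of a line has to start before the slot, Lemma~\ref{lem:store} uses a second disjunct to discard frames. Without that disjunct, a line may be usable only once. Let $\Gamma^*$ consist of $\Meet$, $\Goal$ and the template whose instances have the atoms
\[
\en(a_0)\le_{0,u'}\st(b)\ \wedge\ \en(b)\le_{l,\infty}\st(d)\ \wedge\ \en(c)\le\st(b)\ \wedge\ \en(c)\le_{0,u}\en(e).
\]
It has the line $e\to c\to b\to d$, with inner names $c$ and $b$. Hence $\G(\Gamma^*,2)$ is \EEXP-complete.

\begin{thm}\label{thm:one}
The class $\G(\Gamma^*,1)$ is \EXPSP-complete.
\end{thm}

\begin{proof}
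For hardness, take an alternating machine that runs in exponential time, and use the exchanges of Section~\ref{sec:lower}. This time, all configurations are written consecutively in a single frame, of exponential length, whose first bit is $1$. The query is the index of the challenged bit, or $1$ if an accepting state is reached without a challenge. If a rejecting state is reached without a challenge, $\done$ is never set. The one-frame case of Lemma~\ref{lem:store} gives correctness as before.

For membership, we first describe a monitor for an instance of the new template. Call an interval of $c$ \emph{good} if an interval of $e$ ends between $0$ and $u$ units after its end. Let $g$ be the end of the first good interval, or $\infty$ if there is none. Say that a trigger $a$ is \emph{served} by the first interval of $b$ that starts at or after $\max(\en(a),g)$. Then $a$ is matched exactly when this interval starts by $\en(a)+u'$, and some closed interval of $d$ starts at least $l$ units after its end. Let $t_0$ be the end of the first trigger, and let $t_1=t_0+u'+u$. The monitor has three stages.
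\begin{enumerate}
\item Before $t_0$, it keeps whether a good interval has been found, and the time since the last end of $c$, capped at $u+1$. This suffices because only $\max(t_0,g)$ matters.
\item From $t_0$ to $t_1$, it also records the whole input. At $t_1$, it knows whether $g\le t_0+u'$. If not, the first trigger can never be matched, and it rejects forever. Otherwise, it knows $\max(t_0,g)$.
\item After $t_1$, all closed triggers that are not yet served will be served by the next interval of $b$, so one counter for their earliest deadline suffices. Among the intervals of $b$ that have served a trigger, only the last one needs to be checked for a suitable $d$. This takes one more counter and a few bits. The initial values are computed from the record, which is then discarded.
\end{enumerate}
Thus the state of the monitor has polynomially many bits, except during one period of at most exponential length, in which it has at most exponentially many.

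Define the arena as in Section~\ref{sec:upper}, using these monitors, and using Lemma~\ref{lem:dfa} for the basic rules. Call a position \emph{small} if no monitor is in its second stage. There are exponentially many small positions, and each play visits at most exponentially many others. Given a set $X$ of small positions, a depth-first search in exponential space therefore decides whether Charlie can force the next small position to lie in $X$. The flags eventually stabilize, so the objective is a B\"uchi condition on the small positions of a play. The usual fixed-point computation, with this predecessor operator, solves the game in exponential space.
\end{proof}

So the dichotomy does not extend to arbitrary templates with $k=1$, unless \EXPSP\ equals \EXP\ or \EEXP.

\section{Conclusions and future work}\label{sec:concl}

Restricting rules to the past does not remove the second exponential from controller synthesis for timeline-based games. For the fragments covered by Theorem~\ref{thm:main}, it can be removed exactly when the templates provide neither a line nor both of its halves.

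Three questions remain. First, Theorem~\ref{thm:one} suggests a finer classification of disjunction-free rules that refer to the future. Second, our templates leave every bound free, and one could also classify templates whose bounds are fixed or related to each other. Third, the constant of Lemma~\ref{lem:kernel} comes from Ramsey's theorem. An implementation would need its true value for the templates used in practice.

\begin{thebibliography}{99}\small
\bibitem{ADGGMS24} R. Acampora, D. Della Monica, L. Geatti, N. Gigante, A. Montanari, P. Sala. Synthesis of timeline-based planning strategies avoiding determinization. \emph{GandALF}, 2024. arXiv:2410.22757.
\bibitem{AGGM23} R. Acampora, L. Geatti, N. Gigante, A. Montanari. Qualitative past timeline-based games (extended abstract). \emph{TIME}, 2023.
\bibitem{AGGMP24} R. Acampora, L. Geatti, N. Gigante, A. Montanari, V. Picotti. Controller synthesis for timeline-based games. \emph{Log. Methods Comput. Sci.} 20(3):17, 2024. arXiv:2307.12289.
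\bibitem{AH93} R. Alur, T. A. Henzinger. Real-time logics: complexity and expressiveness. \emph{Inf. Comput.} 104(1), 1993.
\bibitem{ADMR19} B. Aminof, G. De Giacomo, A. Murano, S. Rubin. Planning under LTL environment specifications. \emph{ICAPS}, 2019.
\bibitem{BK10} M. Bodirsky, J. K\'ara. The complexity of temporal constraint satisfaction problems. \emph{J. ACM} 57(2), 2010.
\bibitem{BMMP18} L. Bozzelli, A. Molinari, A. Montanari, A. Peron. Complexity of timeline-based planning over dense temporal domains: exploring the middle ground. \emph{GandALF}, 2018. arXiv:1809.03103.
\bibitem{CKS81} A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. \emph{J. ACM} 28(1), 1981.
\bibitem{COU16} M. Cialdea Mayer, A. Orlandini, A. Umbrico. Planning and execution with flexible timelines: a formal account. \emph{Acta Informatica} 53, 2016.
\bibitem{DGLM20} D. Della Monica, N. Gigante, S. La Torre, A. Montanari. Complexity of qualitative timeline-based planning. \emph{TIME}, 2020.
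\bibitem{DMS25} D. Della Monica, A. Montanari, P. Sala. Synthesis of timeline-based planning strategies avoiding determinization. arXiv:2507.17988, 2025.
\bibitem{GMCO17} N. Gigante, A. Montanari, M. Cialdea Mayer, A. Orlandini. Complexity of timeline-based planning. \emph{ICAPS}, 2017.
\bibitem{GMOCR20} N. Gigante, A. Montanari, A. Orlandini, M. Cialdea Mayer, M. Reynolds. On timeline-based games and their complexity. \emph{Theor. Comput. Sci.} 815, 2020.
\bibitem{JC95} P. G. Jeavons, M. C. Cooper. Tractable constraints on ordered domains. \emph{Artif. Intell.} 79(2), 1995.
\bibitem{MNP05} O. Maler, D. Nickovic, A. Pnueli. Real time temporal logic: past, present, future. \emph{FORMATS}, 2005.
\bibitem{Mus94} N. Muscettola. HSTS: integrating planning and scheduling. In \emph{Intelligent Scheduling}, Morgan Kaufmann, 1994.
\bibitem{Tho95} W. Thomas. On the synthesis of strategies in infinite games. \emph{STACS}, 1995.
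\end{thebibliography}

\appendix
\section{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:store}]
We first fix the constants and establish four facts. We then choose the device, distinguishing three cases.

\smallskip\noindent\emph{Constants.}
In each template of the device, we will \emph{designate} the delay arc $c'\to d$ of a pattern, or its deadline arc $e\to c$, or both. Write $T_{c'},T_d$ and $T_e,T_c$ for their terms. A designated delay arc has an \emph{offset} $p\in\{0,-1,-n\}$, and a designated deadline arc has an offset $q\in\{0,1\}$. Their bounds are
\[
l=\lambda(T_d)-\lambda(T_{c'})+3H-pC,\qquad u=\lambda(T_e)-\lambda(T_c)+3H-qC.
\]
Every other delay atom gets the bound $0$. Every other deadline atom gets the bound $h$ if its names are inner, and $4H$ otherwise. All bounds lie in $[0,4H]$. Within a frame with query $j$, cell $i$ satisfies the designated delay arc exactly when $i\le j+p$, and the designated deadline arc exactly when $i\ge j+q$.

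The following facts hold in every history.
\begin{itemize}
\item[(F1)] \emph{Take all inner names of a statement from cell $i$ of a frame, and all outer names from the same frame. If these intervals exist and satisfy the designated arcs, they form a match.} Indeed, they have the order type of the layout, and the other bounds are met by construction.
\item[(F2)] \emph{In a match, if an inner walk starts in cell $i$ of the last frame, it ends in a cell $i'\ge i$ of the last frame.} An arc $T+\kappa\le T'$ between inner names has $\kappa\ge-h$. If its target were in an earlier cell or frame than its source, we would have $T-T'\ge C-(h-1)>h$.
\item[(F3)] \emph{In a match with a designated delay arc, if $c'$ is in cell $i$ of the last frame, whose query is $j$, then $i\le j+p$.} This holds because $d$ cannot lie in a later frame.
\item[(F4)] \emph{In a match with a designated deadline arc, $c$ is in a cell $i\ge j+q$ of the last frame, whose query is $j$.} Let $e$ lie in a frame that begins at time $t$ and has query $j'$. The deadline atom gives $t+\lambda(T_c)+(j'+q)C\le T_c\le T_e$. So $c$ lies in that frame, in a cell $i\ge j'+q$. As $i\le n$, we have $j'\le n$, and the frame is the last one.
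\end{itemize}

\smallskip\noindent\emph{A normal form for lines.}
Suppose that a triggered template has a line. Let $Y$ be the set of names from which an inner walk leads to $c'$. Let $\preceq$ be the least preorder on terms such that $T\preceq T'$ for each atom from $T$ to $T'$, and $\st(a)\preceq\en(a)$ for each name $a$. All layouts and matches respect $\preceq$.

Assume that no term $T$ of $Y$ satisfies $\st(a_0)\preceq T$. Let $Z$ consist of the terms $\succeq\st(a_0)$, the terms after the slot, and the terms of inner names outside $Y$. Then $Z$ contains no term of $Y$. It is upward closed, because an inner name with an arc into $Y$ belongs to $Y$. Adding a large number to all positions in $Z$ thus gives another layout. The old slot is a slot of this layout, its inner names are those of $Y$, and the trigger lies after it. The same arcs still form a line.

Consequently, one of the following cases applies. Let the last frame have data $\beta$ and query $j$.

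\smallskip\noindent\emph{Case 1: there is a line whose trigger is absent or lies after the slot.}
The rule has a single statement $\E$, an instance of this template. Both arcs are designated, with $p=q=0$, and the inner names are positive. If there is a trigger, its only interval is in the last frame. If $\beta_j=1$, then (F1) gives a match in cell $j$. Conversely, by (F4), (F2) and (F3), every match places $c$ in cell $j$ of the last frame, so that $\beta_j=1$.

By Observation~\ref{obs:past}, this case covers all pure-past sets. The same argument applies to any line if the history has one frame, since the trigger then has one interval.

\smallskip\noindent\emph{Case 2: there is a line with $\st(a_0)\preceq T$ for some term $T$ of $Y$.}
The rule is $a_0\to\E\vee\E'$, with $\E$ set up as in Case~1. The statement $\E'$ uses a fresh copy of the same template, layout and slot. Its inner names are constant, and only its delay arc is designated, with $p=-n$. The trigger starts before the slot, so every frame has one trigger.

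In a frame with query $n+1$, (F1) with $i=1$ shows that $\E'$ matches the trigger. Suppose that $\E'$ matched the last trigger. Then the copy of $T$ would lie in the last frame, and by (F2) so would $c'$. By (F3), its cell would be at most $j-n\le0$, which is impossible. So the rule holds exactly when $\E$ matches the last trigger. As in Case~1, this means $\beta_j=1$.

\smallskip\noindent\emph{Case 3: there are an exit and an entry.}
Take copies of the two templates that share only the trigger. Move their layouts by increasing maps so that they agree on it. The rule is $a_0\to\E^-\vee\E^+$. In $\E^-$, the delay arc of the exit is designated, with $p=-1$. In $\E^+$, the deadline arc of the entry is designated, with $q=1$. The trigger is negative, and all other inner names are constant.

By (F1), a trigger in cell $i$ of a frame with query $j'$ is matched by $\E^-$ if $i<j'$, and by $\E^+$ if $i>j'$. This leaves only a trigger in cell $j$ of the last frame. It is not matched by $\E^-$, by (F2) and (F3). It is not matched by $\E^+$, by (F4) and (F2). So the rule holds exactly when there is no such trigger, that is, when $\beta_j=1$.
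\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ref}]
We may assume that gates have fan-in at most two, and that each latch is fed by a gate or an input. For each name $a$, we add a gate $\mathsf{rise}_a$, which is $1$ when $\on_a$ is $0$ and is about to become $1$. We also add a latch $\mathsf{fell}_a$, which is $1$ when $\on_a$ is $0$ and was $1$ at the previous step.

All values are controllable. Eve owns only the variable for her input. We write $[x=v]\Rightarrow[x'=v']$ for the $\Meet$ rule $a_0[x=v]\to\exists b[x'=v'].\,\en(b)=\st(a_0)$. The only restriction on transitions is that a special value $*$ cannot follow any value. The following variables have tokens of duration exactly~$1$.
\begin{itemize}
\item Each input and each gate has a variable with values $0,1$.
\item Each latch $g$, fed by $g'$, has a variable with values $*,0,1$, where $*$ is read as $0$. We add the rules $[g=\alpha]\Rightarrow[g'=\alpha]$ for $\alpha\in\{0,1\}$.
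\item Each gate $g$ has a \emph{checker} variable. Its values are $*$ and the tuples of values of the inputs of $g$. For each tuple, $\Meet$ rules require that, one step earlier, the inputs had these values and $g$ had the correct value.
\end{itemize}
No token ends at time $0$, so latches and checkers take the value $*$ at step $0$ and at no other step.

Each name $a$ gets a variable $x_a$ with values $\on$ and $\mathsf{off}$, of unrestricted duration. It gets the label $[x_a=\on]$ and the rules
\[
[x_a=\on]\Rightarrow[\mathsf{rise}_a=1],\qquad[\mathsf{fell}_a=1]\Rightarrow[x_a=\on].
\]
Finally, we add $\top\to\exists b[\done=1]$.

Consider a successful partial plan at time $t$. By induction, its gates are correct up to step $t-2$ and its latches up to step $t-1$. Moreover, $\done=1$ at some step $\tau\le t-1$. Let $[p_1,q_1],[p_2,q_2],\dots$ be the intervals drawn for $a$, so that $p_1<q_1<p_2<\dots\le\tau$. By the first rule, each closed $\on$-token of $x_a$ starts at some $p_i$. By the second, each $q_i$ is the end of an $\on$-token. The token that ends at $q_i$ cannot start at $p_{i'}$ with $i'<i$, since it would overlap the one that ends at $q_{i'}$. So the closed $\on$-tokens are exactly the drawn intervals, and the run is won. This proves~(1).

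For (2), at each step Charlie knows every value except Eve's current bit, which is used only at the next step. He starts the correct tokens. One time unit later, he ends all unit tokens, and the tokens of those $x_a$ whose value is to change. If the run is won, the partial plan is successful after the ending round that follows the first step with $\done=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Call a term rising if $\pi_1(T)<\pi_2(T)$. The start of an open interval is the same in all three past parts, and the two terms of an old name rise together. So the rising terms are exactly the terms of rising names.

Write $T\ll T'$ if $\pi_i(T)<\pi_j(T')$ for all $i,j$. Write $T\sim T'$ if $\pi_i(T)<\pi_j(T')$ and $\pi_i(T')<\pi_j(T)$ whenever $i<j$. Let $T$ be rising, and let $T'$ be any term in the domain. There are three possibilities.
\begin{itemize}
\item $\pi_2(T')\le\pi_1(T)$. Equality would give $\pi_1(T)=\pi_3(T')=\pi_2(T)$ by uniformity. So $\pi_2(T')<\pi_i(T)$ for $i=1,2,3$, and uniformity gives $T'\ll T$.
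\item $\pi_3(T)\le\pi_2(T')$. Symmetrically, $T\ll T'$.
\item $\pi_1(T)<\pi_2(T')<\pi_3(T)$. Uniformity gives $T\sim T'$. Then $\pi_1(T')<\pi_2(T)<\pi_3(T')$, so $T'$ is rising.
\end{itemize}

On rising terms, $\sim$ is reflexive and symmetric. It is also transitive: $T\sim T'\sim T''$ gives $\pi_1(T)<\pi_2(T')<\pi_3(T'')$, and likewise with $T$ and $T''$ exchanged. For a rising name $a$, we have $\pi_1(\en(a))\le\pi_2(\st(a))<\pi_3(\st(a))$ and $\pi_1(\st(a))<\pi_3(\en(a))$. Hence $\st(a)\sim\en(a)$, and the classes of $\sim$ partition the rising names. These are the blocks.

The class of $T$ consists exactly of the terms $T'$ with $\pi_1(T)<\pi_2(T')<\pi_3(T)$. Terms outside the domain lie after $w$. Thus, in a match with past part $\pi_2$, the interval spanned by a block contains no other term, which proves (2). In particular, different blocks span disjoint intervals, and we order them accordingly. Terms of different blocks are related by $\ll$, necessarily in this order, which proves (1).
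\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
(1) Let $X$ be the set of names reachable from $b$ by active arcs, and move $X$ to $\pi_{i+1}$. Arcs inside $X$ hold because they hold in $\pi_{i+1}$. Arcs outside $X$ are unchanged. Arcs that enter $X$ hold because their target has moved later. Consider an arc $T+\kappa\le T'$ that leaves $X$.
\begin{itemize}
\item If $T'$ is rising, the arc is not active. It is then an order arc to a later block, and it holds by Lemma~\ref{lem:blocks}(1).
\item If $T'$ is in the domain and is not rising, then $\pi_{i+1}(T)+\kappa\le\pi_{i+1}(T')\le\pi_i(T')$.
\item If $T'$ is outside the domain, it lies strictly after $\pi_{i+1}(T)$. So the arc holds unless it is a delay arc.
\end{itemize}
Hence we obtain a match, or else a delay arc leads from $X$ to a non-rising name.

(2) Let $X$ be the set of names from which $b$ is reachable by active arcs, and move $X$ to $\pi_{i-1}$. Now only an arc $T+\kappa\le T'$ that enters $X$ can fail. If $T$ is rising, this is an order arc from an earlier block, and it holds. If $T$ is in the domain and is not rising, then $\pi_i(T)+\kappa\le\pi_{i-1}(T)+\kappa\le\pi_{i-1}(T')$. If $T$ is outside the domain, then $\gamma(T)>\gamma(T')$, so $\kappa<0$. The arc is then a deadline arc from a non-rising name.
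\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
We begin with a remark on uniform triples. Consider a walk whose arcs are active, except that the first may be a deadline arc from a non-rising name and the last may be a delay arc to a non-rising name. Let $X$ be the earliest block that it visits.
\begin{itemize}
\item[$(\dagger)$] If $X$ contains neither the trigger nor an end of the walk, then the template has a line.
\end{itemize}
Indeed, a maximal stretch of the walk inside $X$ is entered from a later block or from a non-rising name, hence by a deadline arc. Likewise, it is left by a delay arc. Lemma~\ref{lem:blocks}(2) supplies the layout and the slot.

Fix the rule and $w$. Below, ``bounded'' and ``large'' refer to constants that depend only on $\Gamma$ and $k$. We treat a triggerless rule as if it had a single new trigger.

\smallskip\noindent\emph{Step 1: few witnesses are needed.}
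Let $s$ be an old trigger interval or the symbol $\mathsf{new}$. The triggers of \emph{kind} $s$ are $s$ itself in the first case, and all new triggers in the second. Call a set $W$ of old witness intervals \emph{sufficient} for $s$ if, for every continuation $f$, each trigger of kind $s$ that has a match in $wf$ has one whose old witnesses lie in $W$. The set of all old witness intervals is sufficient. Let $W_s$ be a sufficient set that is minimal under inclusion. We claim that $|W_s|$ is bounded.

Let $J\in W_s$. By minimality, there are a continuation $f_J$ and a trigger of kind $s$ that has a match in $wf_J$ with old witnesses in $W_s$, and all of whose such matches use $J$. Let $\gamma_J$ be one of them. If $W_s$ is large, Ramsey's theorem gives intervals $J_1<J_2<J_3$ of the same name $b$ such that the past parts of $\gamma_{J_1},\gamma_{J_2},\gamma_{J_3}$ are uniform. The name $b$ is rising. The trigger is not, since it is either fixed or new.

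Apply both parts of Lemma~\ref{lem:shift} to $\gamma_{J_2}$ and $b$. A shifted match would keep the trigger, have its old witnesses in $W_s$, and avoid $J_2$. This is impossible, so both walks exist. Their concatenation begins and ends at non-rising names, and $(\dagger)$ gives a line. This contradiction proves the claim.

\smallskip\noindent\emph{Step 2: few triggers are needed.}
Let $A$ be a set of old triggers that is minimal with the following property: for every $f$, if all triggers in $A$ are matched in $wf$, then all old triggers are. List $A$ as $s_1<\dots<s_m$. By minimality, for each $j$ there is a continuation $f_j$ such that $s_j$ is the only member of $A$ that is not matched in $wf_j$. For $i\ne j$, choose a match $\gamma_{ij}$ of $s_i$ in $wf_j$ with old witnesses in $W_{s_i}$.

The \emph{code} of $\gamma_{ij}$ consists of its statement, the domain of its past part, and the rank of each of its old witnesses in a fixed enumeration of $W_{s_i}$. By Step~1, the number of codes is bounded. The code and $i$ together determine the past part.

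Suppose that $m$ is large. Color each pair $i<j$ by the code of $\gamma_{ij}$, and pass to a large homogeneous set. On this set, the past part of $\gamma_{ij}$, for $i<j$, depends only on $i$; call it $\pi_i$. Discard the largest index and apply Ramsey's theorem again. After renumbering, we obtain a uniform triple $\pi_1,\pi_2,\pi_3$ in which the trigger is rising.

Apply Lemma~\ref{lem:shift}(1) to $\gamma_{12}$ and the trigger. A shifted match would match $s_2$ in $wf_2$, which is impossible. So there is a walk from $a_0$ that ends with a delay arc to a non-rising name. Consider its first arc that leaves the block of $a_0$. If this were a deadline arc, the walk would visit an earlier block, and $(\dagger)$ would give a line. So it is a delay arc, and by Lemma~\ref{lem:blocks}(2) the template has an exit.

Now start again from $A$, using the matches $\gamma_{ij}$ with $i>j$ and discarding the smallest index. Apply Lemma~\ref{lem:shift}(2) to $\gamma_{32}$ and the trigger. Again $s_2$ cannot be matched in $wf_2$, so there is a walk to $a_0$ that begins with a deadline arc from a non-rising name. Consider its last arc that enters the block of $a_0$. If this were a delay arc, it would come from an earlier block, and $(\dagger)$ would give a line. So it is a deadline arc, and the template has an entry.

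Thus $\Gamma$ has an exit and an entry, contrary to the assumption. Hence $m$ is bounded.

\smallskip\noindent\emph{Step 3: deleting the rest.}
Let $w'$ retain the open intervals of $w$, the triggers in $A$, and the intervals in $W_{\mathsf{new}}\cup\bigcup_{s\in A}W_s$. If $wf$ satisfies the rule, then so does $w'f$, by sufficiency. If $w'f$ satisfies it, then all new triggers and all members of $A$ are matched in $wf$. By the choice of $A$, so are all old triggers. Hence $w'$ is equivalent to $w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dfa}]
Shortening a run of more than $N$ empty letters to $N$ letters changes the truth of no atom, because endpoints on opposite sides of the run remain more than $N$ apart. Call a prefix \emph{reduced} if it has at most $K$ old intervals and no run of more than $N$ empty letters. By Lemma~\ref{lem:kernel}, every prefix is equivalent to a reduced one. There are $N^{O(1)}$ reduced prefixes.

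We take them as states. The initial state is the empty prefix, and a state is accepting if it satisfies $R$. On a letter $\sigma$, the state $w$ moves to the first reduced prefix that is equivalent to $w\sigma$, or to a sink if $w\sigma$ is not a prefix. Equivalence is preserved by appending a letter, so the automaton is correct.

It remains to test, in time $N^{O(1)}$, the equivalence of two prefixes $w,w'$ that have the same open names and boundedly many intervals. Suppose that $wf$ satisfies $R$ and $w'f$ does not. In $f$, keep the ends of the open intervals. Choose a trigger that is not matched in $w'f$, and keep it if it is new. For each trigger of $wf$ that is old or has been kept, keep the intervals of one of its matches. If $R$ is triggerless, keep one match instead. Delete everything else from $f$, and shorten the runs of empty letters.

The resulting continuation still separates $w$ from $w'$. It has boundedly many intervals and length $O(N)$. There are $N^{O(1)}$ such continuations, and it suffices to try them all.
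\end{proof}

\end{document}
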